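\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\T}{{\rm T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\fa}{fa}
\DeclareMathOperator{\dist}{dist}

\title{On the order of contact between causal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signal strength needed to exclude a false causal model from a confidence set depends on its order of contact with the true model. We ask which orders can occur for Gaussian directed acyclic graphs, at an arbitrary point of intersection and without any faithfulness assumption. An identity for derivatives of the log-likelihood ratio shows that, at every point of a model, the tangent space determines the skeleton and the second-order approximation determines the Markov equivalence class. Distinct models are therefore nowhere 2-equivalent in the sense of \citet{Evans2020}, and where they are tangent they separate as a saddle. If the false graph has $r\geq 0$ more edges than the true one, the order is at most $2r+2$, however many variables there are. This is within two of the best possible bound: at total independence the exact maximum is $\max(r+2,2r)$. It follows that a displacement of larger order than $n^{-1/4}$, from any point and in almost any direction, excludes every inequivalent graph that is as sparse as the true one. For a parameter drawn from a bounded, compactly supported density, the probability of retaining such a graph is $O(n^{-1/2}\log n)$. Neither rate can be improved.

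\bigskip
\noindent\emph{Some key words:} characteristic imset; confidence sets of models; directed acyclic graph; local geometry; Markov equivalence; order of contact.
\end{abstract}

\section{Introduction}

When several causal explanations fit the same observations, there is a case for reporting them all. \citet{EB2026} do this for Gaussian directed acyclic graphs by retaining each graph that survives a likelihood-ratio test against the saturated model. How informative such a report is depends on how quickly false graphs leave it. Following \citet{Evans2020}, they relate this to geometry. If the true model separates from a false one like the $\kappa$th power of the distance from a common point, then the truth must be at a distance of order $n^{-1/(2\kappa)}$ from that point before $n$ observations can detect the difference.

This theory is stated for an arbitrary order, which raises the question of which orders actually occur. There are two difficulties. First, two causal models meet in a set of positive dimension. This set contains the points of total independence, but it can also contain points where strong effects cancel, and contact may be closer there. Second, the constraints are determinants whose degree grows with the number $d$ of variables, so the evident bound on $\kappa$ grows with $d$.

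We show that $\kappa$ is controlled at every common point by the difference between the numbers of edges. A false graph with no more edges than the true one has $\kappa\leq 2$, and the bound increases by two for each additional edge. Detection rates slower than $n^{-1/4}$ thus arise only for explanations more complicated than the truth. Because no points are excepted, the local bounds can also be integrated over the parameter space.

\section{Related literature and contributions}

The closest earlier result is Theorem 4.2 of \citet{Evans2020}. It shows that Gaussian models with the same adjacencies are tangent at total independence, and that models with different adjacencies are tangent on at most a null set within any parametric independence model. Evans remarks on the difficulty of excluding tangency everywhere. He also shows that ancestral graphs with the same adjacencies can have contact of higher order. \citet[Theorem 18]{Zhao2026} proves first-order distinguishability of competing explanations at generic points where one edge vanishes. Proposition \ref{propRigid} replaces Evans's null set by the empty set for directed acyclic graphs, and excludes contact of order three at all points. Proposition \ref{propOrder} covers postulated models of any dimension.

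\citet{URBY2013} and \citet{LUSB2014} connect errors in causal discovery to the volume of a tube around the zero set of a partial correlation, and we borrow this idea in Proposition \ref{propAverage}. \citet{Draisma2018} gives a sufficient condition for such a zero set to be non-singular when the two variables are adjacent. A single partial correlation can vanish to arbitrarily high order. Our results concern all the constraints of a graph taken together, which is what matters for a confidence set, or for selecting the sparsest adequate graph \citep{RU2018}.

The characteristic imset used below is due to \citet{HLS2010}, and the linearity of the maximised likelihood in an imset is known \citep{Studeny2005}. The new observation is that each entry of the imset is a mixed derivative of that likelihood, at any covariance matrix whatever. The graphical arguments in the appendix are in the tradition of \citet{KBS2001}, who characterised inclusion of models differing by at most one edge. The determinant calculation in Lemma \ref{lemDegree} is related to the trek expansions of \citet{STD2010}.

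\section{Some initial insights from three examples}\label{secExamples}

Write $G$ for the true graph, $H$ for a postulated graph and $r=|H|-|G|$ for the difference in their numbers of edges. In each example only one constraint of $H$ fails under $G$, and $\kappa$ is the order to which it vanishes.

\begin{example}\label{exChain}
Let $d\geq3$ and let $G$ be the chain $1\to2\to\cdots\to d$. Let $H$ have edges $v-1\to v$ and $d\to v$ for $2\leq v\leq d-1$, so that $r=d-3$. The false constraint is $\sigma_{1d}=0$. Under $G$, this covariance is proportional to the product of the $d-1$ edge coefficients. Hence $\kappa=r+2$ at total independence.
\end{example}

\begin{example}\label{exCollider}
Let $d\geq4$ and let $G$ consist of $1\to3\leftarrow2$ and $3\to4\to\cdots\to d$. Form $H$ by deleting $d-1\to d$ and adding $d\to v$ for every $v<d$, so that $r=d-2$. The false constraint is $\sigma_{12\cdot d}=0$. Under $G$, $\sigma_{12\cdot d}=-\sigma_{1d}\sigma_{2d}/\sigma_{dd}$, and each factor of the numerator contains $d-2$ edge coefficients. Hence $\kappa=2r$ at total independence.
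\end{example}

\begin{example}\label{exCancel}
Let $G$ be given by
\[
Y_3=aY_1+bY_2+\varepsilon_3,\qquad Y_4=cY_2+gY_3+\varepsilon_4,
\]
with $Y_1,Y_2,\varepsilon_3,\varepsilon_4$ independent and scaled to unit variance. Let $H$ impose only $\sigma_{13\cdot4}=0$. Then
\[
\sigma_{13}\sigma_{44}-\sigma_{14}\sigma_{34}=a(1+c^2+bcg).
\]
Here $\kappa=1$ at total independence, but $\kappa=2$ where $a=0$ and $bcg=-1-c^2$.
\end{example}

The last example shows that total independence need not be the least favourable point for a given pair of graphs. It also shows that the tangent space of $H$ can contain that of $G$ although $H$ omits an edge of $G$.

\section{Orders of contact}\label{secContact}

\subsection{Notation and definitions}

All graphs are directed and acyclic on $V=\{1,\ldots,d\}$. The parents of $v$ are $\pa(v)$, and $\fa(v)=\pa(v)\cup\{v\}$. Markov equivalence is written $G\sim H$. It holds if and only if the graphs have the same skeleton and the same unshielded colliders \citep{VP1990}. The coordinate vectors of $\mathbb{R}^d$ are $e_v$.

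Let $\cA_G$ be the set of $d\times d$ matrices $A$ with positive diagonal and with $A_{cv}=0$ for $c\neq v$ unless $v\to c$ in $G$. The mean-zero Gaussian model of $G$ is
\[
m_G=\{\Sigma(A):A\in\cA_G\},\qquad \Sigma(A)=(A^\T A)^{-1}.
\]
This is the parametrisation of \citet{CW1993}, with the error variances absorbed into the rows. Regression of each variable on its parents recovers $A$, so $m_G$ is an analytic manifold of dimension $d+|G|$. With
\[
\Delta(\Sigma,\Sigma')=\tr(\Sigma'^{-1}\Sigma)-\log\det(\Sigma'^{-1}\Sigma)-d,
\]
the same regressions, applied to any positive definite $\Sigma$, attain
\begin{equation}\label{eqD}
D_G(\Sigma):=\min_{\Sigma'\in m_G}\Delta(\Sigma,\Sigma')
=\sum_{v}\log\frac{\det\Sigma_{\fa(v)}}{\det\Sigma_{\pa(v)}}-\log\det\Sigma .
\end{equation}
The likelihood-ratio statistic for $G$ is $nD_G(\hat\Sigma)$, where $\hat\Sigma$ is the sample second-moment matrix.

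\begin{definition}
For $\Sigma^*\in m_G\cap m_H$, the order of contact $\kappa=\kappa(G,H;\Sigma^*)$ is the supremum of those $k$ for which $\dist(\Sigma,m_H)=O(\|\Sigma-\Sigma^*\|^k)$ as $\Sigma\to\Sigma^*$ within $m_G$.
\end{definition}

The definition is one-sided because the two models have different roles. \citet{Evans2020} calls two models $c$-equivalent at $\Sigma^*$ if their intersections with the ball of radius $\varepsilon$ about $\Sigma^*$ are at Hausdorff distance $o(\varepsilon^c)$. For integer $c$ this requires $\kappa\geq c+1$ in both directions.

To calculate $\kappa$, fix an ordering $<$ of $V$ in which all edges of $H$ point forwards. The words \emph{earlier} and \emph{later} always refer to this ordering. For $i<j$ put
\begin{equation}\label{eqf}
S=S_{ij}=\{v<j:v\neq i\},\quad L=\{v:v>j\},\quad f_{ij}=\det\{(\Sigma^{-1})_{iL,jL}\},
\end{equation}
where $iL=\{i\}\cup L$. Up to a non-vanishing analytic factor, $f_{ij}$ is the coefficient of $Y_i$ in the regression of $Y_j$ on all earlier variables. These coefficients and the residual variances are coordinates on the positive definite cone. Let $F$ collect the $f_{ij}$ over the $\nu=d(d-1)/2-|H|$ pairs that are non-adjacent in $H$. Then $m_H=\{F=0\}$ and, on compact sets,
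\begin{equation}\label{eqCompare}
\dist(\Sigma,m_H)\asymp\|F(\Sigma)\|\asymp D_H(\Sigma)^{1/2}.
\end{equation}
On $m_G$, the function $f_{ij}=\det(A_{V,iL}^\T A_{V,jL})$ is a polynomial in $A$. It is homogeneous of degree one in each of columns $i$ and $j$, and of degree two in each column in $L$. Thus $\kappa$ is the lowest degree in the Taylor expansion of $F$ about the point $A^*\in\cA_G$ corresponding to $\Sigma^*$. It is infinite precisely when $m_G\subseteq m_H$. In all other cases we call $H$ \emph{false}.

\subsection{Models of equal dimension}

For $T\subseteq V$ with $|T|\geq 2$, let $c_G(T)=1$ if some member of $T$ has all the others as parents, and $c_G(T)=0$ otherwise. This is the characteristic imset. On pairs it indicates adjacency, and on unshielded triples it indicates a collider.

\begin{proposition}\label{propImset}
Let $\Sigma$ be positive definite and let $T=\{t_1,\ldots,t_k\}$, $k\geq2$. Let $b_l^\T Y$ be the residual, under $\Sigma$, from regressing $Y_{t_l}$ on $Y_{t_1},\ldots,Y_{t_{l-1}}$. Put $x_l=e_{t_l}$, $y_l=\Sigma b_l$, $y_{k+1}=y_1$ and
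\[
\delta_l=x_ly_{l+1}^\T+y_{l+1}x_l^\T\qquad(l=1,\ldots,k).
\]
Then, for every graph $G$,
\[
\frac{\partial^k}{\partial\theta_1\cdots\partial\theta_k}
D_G\Bigl(\Sigma+\sum_l\theta_l\delta_l\Bigr)\Big|_{\theta=0}=2(-1)^k\{1-c_G(T)\}.
\]
\end{proposition}

The directions do not depend on $G$, and the right-hand side does not depend on $\Sigma$. No cancellation among effects can therefore hide the imset.

\begin{proposition}\label{propRigid}
Suppose that $G\not\sim H$, and that $m_G$ and $m_H$ have the same tangent space at a common point $\Sigma^*$. Then:
\begin{enumerate}
\item[(i)] $G$ and $H$ have the same skeleton, and $\kappa(G,H;\Sigma^*)=2$;
\item[(ii)] for any smooth $f$ vanishing on $m_H$, the Hessian at $\Sigma^*$ of the restriction of $f$ to $m_G$ has trace zero with respect to the Fisher information.
\end{enumerate}
In particular, models with different skeletons are nowhere 1-equivalent, and distinct models are nowhere 2-equivalent.
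\end{proposition}

By (i), some constraint of $H$ has a non-zero Hessian along $m_G$, and by (ii) this Hessian is indefinite. The saddle formed by the product of two coefficients in three variables is therefore a feature of every tangency between distinct models of equal dimension.

\subsection{Postulated models of any dimension}

\begin{proposition}\label{propOrder}
Let $H$ be false, $r=|H|-|G|$ and $\Sigma^*\in m_G\cap m_H$.
\begin{enumerate}
\item[(i)] If $r<0$, then $\kappa=1$.
\item[(ii)] If $r\geq0$, then $\kappa\leq2r+2$.
\item[(iii)] If $r\geq0$ and $\Sigma^*$ is diagonal, then $\kappa\leq\max(r+2,2r)$. For each $r\geq 0$ there are graphs attaining this value.
\end{enumerate}
\end{proposition}

The proof of (ii) locates a violated constraint that is already violated when only a few columns of $A$ are varied, whatever the values in the other columns. A count of degrees then suffices, except in one extremal configuration. There we eliminate vertices until Proposition \ref{propRigid} or the degree bound applies.

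\section{Properties of the confidence set}\label{secCS}

Let $\cM$ be the confidence set of \citet{EB2026}, consisting of the graphs $H$ with $nD_H(\hat\Sigma)\leq\chi^2_{\nu,1-\alpha}$. The dimension $d$ is fixed. Suppose first that the true parameter is $A^*+a_nh$, where $A^*\in\cA_G$, $h$ is in the linear span of $\cA_G$, and $a_n\downarrow0$. The following is a standard local power calculation, which includes the behaviour at the threshold.

\begin{proposition}\label{propLocal}
Let $H$ be false, with $\Sigma(A^*)\in m_H$ and order of contact $\kappa$. Then $\psi(h)=\lim_{a\to0}a^{-2\kappa}D_H\{\Sigma(A^*+ah)\}$ is a non-zero homogeneous polynomial. If $na_n^{2\kappa}\to\lambda<\infty$, then
\[
\pr(H\in\cM)\to\pr\bigl[\chi^2_\nu\{\lambda\psi(h)\}\leq\chi^2_{\nu,1-\alpha}\bigr],
\]
where $\lambda\psi(h)$ is the non-centrality parameter. If $na_n^{2\kappa}\to\infty$ and $\psi(h)>0$, then $\pr(H\in\cM)\to0$.
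\end{proposition}

\begin{corollary}\label{corUniversal}
Let $r\geq0$ and $n^{1/(4r+4)}a_n\to\infty$. For every $G$, every $A^*$ and almost every $h$, the probability that $\cM$ contains a false graph with at most $|G|+r$ edges tends to zero. In particular, if $n^{1/4}a_n\to\infty$, then with limiting probability at least $1-\alpha$ the members of $\cM$ with fewest edges are exactly the graphs equivalent to $G$.
\end{corollary}

The exponent $1/4$ cannot be increased, by Example \ref{exChain} with $d=3$. The next result dispenses with a base point, and uses both parts of Proposition \ref{propRigid}.

\begin{proposition}\label{propAverage}
Let the true parameter be drawn from a bounded density with compact support in $\cA_G$. Then, averaging over the parameter and the data,
\[
\pr(\cM\text{ contains some }H\not\sim G\text{ with }|H|\leq|G|)=O(n^{-1/2}\log n).
\]
The order is attained for $1\to2\to3$ whenever the density is bounded away from zero near a diagonal matrix.
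\end{proposition}

The restriction on $|H|$ cannot be dropped. In Example \ref{exCollider} with $d=4$, the false constraint contains the square of the coefficient of $3\to4$. For a density bounded away from zero near a diagonal matrix, that graph $H$ is retained with probability of order at least $n^{-1/4}$.

\section{Concluding discussion}

For Gaussian directed acyclic graphs, the hierarchy of $c$-equivalence has three levels at any common point. Two models have different tangent spaces, or they are tangent and separate quadratically, or they coincide. Stable, slowly decaying and quickly decaying inclusion probabilities, illustrated in three variables by \citet{EB2026}, thus exhaust the possibilities in any number of variables for generic directions and graphs no larger than the truth.

One constant remains undetermined. For $r\geq1$ we have shown that the largest order over all common points lies between $\max(r+2,2r)$ and $2r+2$. We know of no example exceeding the lower value, but have proved it to be the maximum only at total independence. Also, while the exponents in \S\ref{secCS} are free of $d$, the multiplicative constants are not, and we make no claim for $d$ growing with $n$.

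\appendix

\section{Proofs for Section \ref{secContact}}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lemJets}
If $|G|=|H|$ and $\kappa(G,H;\Sigma^*)\geq k\geq2$, then $D_G$ and $D_H$ have the same derivatives up to order $k$ at $\Sigma^*$.
\end{lemma}

\begin{proof}
The tangent space of $m_G$ is contained in that of $m_H$, so the two are equal. Locally both manifolds are graphs of functions over this space. The hypothesis says that these functions differ by a term of order $k$, so it is symmetric in $G$ and $H$.

Let $\|\Sigma-\Sigma^*\|=\varepsilon$. The minimiser in \eqref{eqD} is smooth in $\Sigma$, so it is within $O(\varepsilon)$ of $\Sigma^*$, and hence within $O(\varepsilon^k)$ of a point of $m_H$. Between these two points the gradient of $\Delta(\Sigma,\cdot)$ is $O(\varepsilon)$. Therefore $D_H(\Sigma)\leq D_G(\Sigma)+O(\varepsilon^{k+1})$. By symmetry $D_G-D_H=O(\varepsilon^{k+1})$.
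\end{proof}

A \emph{connector} for a pair $i<j$, with $S=S_{ij}$, consists of:
\begin{itemize}
\item a path $P$ in $G$ between $i$ and $j$ whose non-colliders are outside $S$;
\item for each collider $c$ of $P$, a directed path $Q_c$ from $c$ that ends in $S$ and meets $S$ only there, of length zero if $c\in S$.
\end{itemize}
Each $Q_c$ must be disjoint from the others and from $P\setminus\{c\}$, so a connector is a tree. We write $p$ for the length of $P$, $q$ for its number of colliders, and $\ell=p+\sum_c|Q_c|$ for the size of the connector, lengths being counted in edges. The next lemma is a familiar form of d-connection.

\begin{lemma}\label{lemExists}
If $f_{ij}$ is not identically zero on $m_G$, then the pair has a connector.
\end{lemma}

\begin{proof}
By the global Markov property, $i$ and $j$ are d-connected given $S$. This supplies $P$ and the $Q_c$, except for disjointness. Choose them to minimise $\sum_c(1+|Q_c|)$.

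If $Q_c$ returns to $P$, first at $w$, replace the part of $P$ between $c$ and $w$ by that of $Q_c$. Then $c$ ceases to be a collider. If $w$ is a collider on the new path, assign it the remainder of $Q_c$; otherwise $w$ was not a collider before, and is outside $S$. The sum decreases, so no $Q_c$ returns to $P$. If $Q_c$ meets $Q_{c'}$, first at $w$, replace the part of $P$ between $c$ and $c'$ by $c\to\cdots\to w\leftarrow\cdots\leftarrow c'$. Again the sum decreases.
\end{proof}

\begin{lemma}\label{lemDegree}
If $i<j$ has a connector, then $f_{ij}$ vanishes to order at most $2(\ell-q)$ at every $A^*\in\cA_G$, and to order at most $2\ell-p$ if $A^*$ is diagonal.
\end{lemma}

\begin{proof}
Let $U$ be the set of $\ell-q+1$ vertices of the connector outside $S$. Hold all other columns at their values in $A^*$. The resulting polynomial has degree at most $2(\ell-q)$, so for the first claim it suffices to show that it is non-zero. For this purpose positivity of the diagonal may be ignored.

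Let $u_0=i,\ldots,u_k=j$ be the vertices of $P$ that are not colliders, so $k=p-q$. For $t=1,\ldots,k$, let $h_t$ be the collider between $u_{t-1}$ and $u_t$ if there is one, and otherwise the head of the edge joining them. The $h_t$ are distinct, since $h_t=h_{t+1}$ would make $u_t$ a collider. Set column $u_t$ equal to $e_{h_t}+e_{h_{t+1}}$, omitting undefined terms. For each edge $v\to w$ of a path $Q_c$, set column $v$ equal to $e_w$. These choices respect the zero pattern of $\cA_G$.

The columns in $U$ are now supported on a set $R$ of $\ell-q$ vertices of the connector. On removing either column $i$ or column $j$, they form a square matrix on $R$ with determinant $\pm1$. Column operations in each factor of $f_{ij}$ give
\[
f_{ij}=\pm\det(B^\T B),\qquad B=A^*_{V\setminus R,\,L\setminus U}.
\]
The vertices of $L\setminus U$ are off the connector, so $B$ contains the principal submatrix of $A^*$ on $L\setminus U$. After reordering, this submatrix is triangular with positive diagonal. Thus $B$ has full column rank and $f_{ij}\neq0$.

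Now let $A^*$ be diagonal, and vary only the entries belonging to edges of the connector. The polynomial remains non-zero, by the evaluation above and homogeneity in each column. It has degree at most two in each entry. Removing an edge of $P$ splits the connector in two. Changing the signs of the variables in the part containing $j$ negates $f_{ij}$, and negates the entry for that edge and no other. So $f_{ij}$ is odd, and hence linear, in each entry belonging to $P$. Its total degree is at most $p+2(\ell-p)$.
\end{proof}

If $H$ is false, some pair non-adjacent in $H$ has a connector. Among all connectors of all such pairs, call one \emph{minimal} if it has least $\ell$ and, subject to this, least $p$. Then
\begin{equation}\label{eqMinimal}
\text{every pair with a connector of size less than $\ell$ is adjacent in $H$.}
\end{equation}
If $\ell\geq2$, this applies to every edge of $G$. The set $E$ of pairs adjacent in $H$ but not in $G$ then has exactly $r$ elements.

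In a sequence of distinct vertices, the \emph{bracket} of a term $v$ is the pair formed by the nearest term on each side that is earlier than $v$, when both exist. The terms strictly inside a bracket are later than both its ends, and $v$ is the earliest of them. Different terms thus have different brackets.

\begin{lemma}\label{lemCount}
Take a minimal connector and suppose $\ell\geq3$.
\begin{enumerate}
\item[(i)] We have $r\geq\ell-2$. If $q=0$ and $r=\ell-2$, then $P$ has no chord in $G$ and every element of $E$ is a bracket of $P$.
\item[(ii)] If $p\leq3$ and $\ell>p$, then either $r\geq\ell-1$, or the same pair has a connector of size $\ell$ whose path has length $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the pair be $i<j$, with $S$ and $L$ as in \eqref{eqf}. For a collider $c$, write $u,u'$ for its neighbours on $P$, which are outside $S$, and $Q_c=(c=c_0,\ldots,c_m=s)$. Minimality gives three restrictions on $G$.

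(a) \emph{Vertices of $P\setminus S$ that are not consecutive on $P$ are non-adjacent.} Suppose $x\to w$ joins two of them, and use it to shorten $P$. Only $w$ can become a new collider. If it does, the old path leaves $w$ towards $x$ along a directed segment, which by acyclicity ends at a collider $c$ before reaching $x$. Take this segment followed by $Q_c$ as $Q_w$. One edge has been added and an edge at $x$ discarded, so $\ell$ does not increase, while $p$ decreases.

(b) \emph{$Q_c$ has no chord, and no $c_t$ with $t\geq1$ is adjacent to both $u$ and $u'$.} By acyclicity such edges would point down $Q_c$, and would give a smaller connector.

(c) \emph{For $1\leq t<m$, $c_t$ is adjacent to no $x\in P\setminus S$ other than $u,c,u'$.} Say $x$ lies beyond $u$. Replace the part of $P$ between $x$ and $c$ by the new edge followed by $c_t\leftarrow\cdots\leftarrow c$. If $x\to c_t$, the collider $c_t$ takes the remainder of $Q_c$, and at least two edges of $P$ are discarded. If $c_t\to x$, treat $x$ as $w$ was treated in (a). The directed segment from $x$ cannot reach $c$, so $u\to c$ and the last edge of $Q_c$ are discarded. In either case $\ell$ decreases.

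We now list elements of $E$. Each listed pair is joined within the connector by a path that omits an edge of $P$ and whose interior non-colliders are later than both its ends. This path either has no colliders, or has an end in $L$. In the second case the conditioning set of the pair contains the ends of the relevant paths $Q_c$, which can be stopped on first entering it. So each pair has a connector of size less than $\ell$, and is adjacent in $H$ by \eqref{eqMinimal}. It remains to check non-adjacency in $G$ and distinctness.

Let $q_0$ be the number of colliders in $S$. The sequence $P\setminus S$ has $p-q_0-1$ interior terms, at least one because $\ell\geq3$. All lie in $L$, so each has a bracket. One bracket is $\{i,j\}$, and the others are in $E$ by (a). Each collider in $S$ gives a further pair $\{u,u'\}\in E$, again by (a). This makes $p-2$ pairs.

For each collider with $m\geq1$ we find $m$ more. Consider the two sequences that run along $P\setminus S$ to $c$, one from $i$ and one from $j$, and continue down $Q_c$. Let $c_\tau$ be the earliest of $c_0,\ldots,c_{m-1}$. For $t<m$ with $t\neq\tau$, there are two possibilities for the brackets of $c_t$ in these sequences. They may coincide and lie within $Q_c$, giving an element of $E$ by (b). Otherwise they join a common vertex among $c_1,\ldots,c_{m-1}$ to vertices of $P$ on opposite sides of $c$, and at least one of them is in $E$ by (b) and (c). Choosing one for each $t$ gives $m-1$ distinct pairs.

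For the last pair, suppose first that $c_\tau$ is later than $u$ and $u'$. Its brackets are then $\{u,s\}$ and $\{u',s\}$, and one is in $E$ by (b). Otherwise let $u$ be the later of $u,u'$, and let $v$ be the first vertex along $Q_c$ that is earlier than $u$. Both $v$ and $u$ are in $L$. If $v=c$, take $\{u,u'\}$, which is in $E$ by (a) and is not a bracket. If $v\neq c$, take $\{x,v\}$, where $x$ is the nearest vertex of $P\setminus S$ beyond $u$ that is earlier than $v$. This is in $E$ by (c). It is new, because the vertices of $Q_c$ before $v$ are later than $u$ and $u'$, so their brackets meet $P$ only in $\{u,c,u'\}$.

Pairs from different colliders are distinct, and the total is $p-2+\sum_c|Q_c|=\ell-2$. Together with (a), this proves (i).

Under the hypotheses of (ii) there is one collider, $m\geq1$, and one neighbour, now labelled $u'$, is an end of $P$. If $u\to s$ or $u'\to s$ is in $G$, use it in place of the corresponding edge into $c$. This gives a path of length $\ell$ whose only collider is $s\in S$. If neither is in $G$, then $\{u',s\}\in E$. When $c_\tau$ is later than $u$, also $\{u,s\}\in E$, and only one of the two was listed. When it is not, neither was listed. Hence $r\geq\ell-1$.
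\end{proof}

\begin{lemma}\label{lemContract}
Let $y$ be the latest vertex and $y\to c$ an edge of $G$. Form $G'$ by deleting $y$ and making all its parents parents of $c$, and let $H'=H-y$. If $\kappa=\kappa(G,H;\Sigma^*)\geq3$, then $\kappa(G',H';\Sigma')\geq\kappa-2$ at some $\Sigma'\in m_{G'}\cap m_{H'}$.
\end{lemma}

\begin{proof}
Expand each constraint of $H$ in powers of the departure of column $y$ from its value in $A^*$. The degree is at most two. So every coefficient, as a polynomial in the other columns, vanishes to order at least $\kappa-2$ at $A^*$. The same is therefore true of the constraints when column $y$ is fixed at $e_y+e_c$.

With this column fixed, let $w_v^\T$ be row $v$ of $A$ without its entry in column $y$. By the Schur complement formula, the precision matrix of $Y_{V\setminus y}$ is
\[
\sum_{v\neq y,c}w_vw_v^\T+\tfrac12(w_c-w_y)(w_c-w_y)^\T .
\]
Marginalisation thus acts on the remaining columns by a linear map onto $\cA_{G'}$. Up to non-vanishing factors, the constraints of $H'$ on this margin are among those of $H$. A linear surjection preserves orders of vanishing, and the claim follows.
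\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Proposition \ref{propImset}]
We show that the mixed derivative of $\log\det\Sigma_S$ is $2(-1)^{k-1}$ if $T\subseteq S$, and zero otherwise. This suffices by \eqref{eqD}, since
\[
\sum_v\bigl[1\{T\subseteq\fa(v)\}-1\{T\subseteq\pa(v)\}\bigr]=c_G(T).
\]

If $t_l\notin S$, the $S\times S$ block of $\delta_l$ is zero, and so is the derivative. Suppose $T\subseteq S$, restrict all vectors and matrices to $S$, and put $K=\Sigma_S^{-1}$. Since $b_l$ is supported on $T$, we have $Ky_l=b_l$. The derivative is
\[
(-1)^{k-1}\sum\tr(K\delta_1K\delta_{l_2}\cdots K\delta_{l_k}),
\]
summed over the orderings $l_2,\ldots,l_k$ of $2,\ldots,k$. Split each $\delta_l$ into its two rank-one terms.

If both types occur in a product, then somewhere in cyclic order $x_ly_{l+1}^\T$ is followed by $y_{m+1}x_m^\T$ with $m\neq l$. This gives the factor $y_{l+1}^\T Ky_{m+1}=b_{l+1}^\T\Sigma b_{m+1}=0$, indices being taken cyclically, because distinct residuals are uncorrelated.

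If all terms are of the type $x_ly_{l+1}^\T$, the trace is $\prod_l b_{l+1}^\T x_{\pi(l)}$, where $\pi(l)$ follows $l$ in the cyclic order. Now $b_m^\T x_m=1$, and $b_m^\T x_{m'}=0$ for $m'>m$. A non-zero product requires $\pi(k)=1$, then $\pi(1)=2$, and so on. Exactly one ordering contributes, and it contributes one. By transposition, the products consisting entirely of the other type also sum to one.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propRigid}]
Equality of tangent spaces gives $|G|=|H|$ and $\kappa\geq2$. By Lemma \ref{lemJets} and Proposition \ref{propImset}, $c_G=c_H$ on pairs, so the skeletons agree. If $\kappa\geq3$, then also $c_G=c_H$ on triples. The unshielded colliders then agree and $G\sim H$, a contradiction. This proves (i).

For (ii), let $B=(\Sigma^*)^{-1/2}$ and use the coordinate $Z$ defined by $\Sigma^{-1}=B(I+Z)B$. The Fisher inner product at $Z=0$ is $\frac12\tr(\delta\delta')$. On $m_G$ we have $I+Z=\sum_vw_vw_v^\T$, where $w_v^\T$ is row $v$ of $AB^{-1}$ and ranges over an open subset of a linear space $W_v$. At $A^*$ these rows form an orthonormal basis $\xi_1,\ldots,\xi_d$. The space $W_v$ lies in the span of $\xi_v$ and the $\xi_u$ for ancestors $u$ of $v$. It follows that the matrices
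\[
\sqrt2\,\xi_v\xi_v^\T,\qquad \xi_vg^\T+g\xi_v^\T,
\]
with $v\in V$ and $g$ running through an orthonormal basis of $W_v\cap\xi_v^\perp$, form an orthonormal basis of the tangent space.

For each such matrix $\delta$ there is a curve $Z(t)=t\delta+t^2\delta^2+O(t^3)$ in $m_G$. For the first type, rescale $w_v$. For the second, take $w_v=(1+t^2/2)\xi_v+tg$ and note that $\delta^2=\xi_v\xi_v^\T+gg^\T$. Since $df$ vanishes on the common tangent space, the Hessian of the restriction of $f$ to $m_G$ is well defined, and its value on the basis element $\delta$ is
\[
\phi(\delta)=d^2f(\delta,\delta)+2\,df(\delta^2).
\]
Its trace is therefore the trace of the quadratic form $\phi$ on the tangent space. This number depends on $G$ only through the tangent space. It thus equals the corresponding trace for $m_H$, which is zero because $f$ vanishes there.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propOrder}]
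If $\kappa\geq2$, the tangent space of $m_G$ is contained in that of $m_H$. Comparing dimensions gives (i), and Proposition \ref{propRigid} gives (ii) when $r=0$.

For (ii) with $r\geq1$, use induction on $d$. Let $y$ be the latest vertex. Replace $G$ by an equivalent graph in which $y$ has as few children as possible, which changes neither $r$ nor $\kappa$. Take a minimal connector. Then $r\geq\ell-2$, trivially if $\ell\leq2$ and by Lemma \ref{lemCount} otherwise. By Lemma \ref{lemDegree}, $\kappa\leq2(\ell-q)$. This is at most $2r+2$ unless $q=0$ and $r=\ell-2$, which we now assume.

Then $\ell\geq3$, the path $P$ has no chord, and $E$ consists of brackets of $P$. The vertex $y$ is not an end of $P$ or of any bracket, so it has the same neighbours in $G$ and $H$.

If $y$ has no children in $G$, it is not on $P$. Delete it from both graphs. This preserves $r$ and does not decrease $\kappa$. The postulated graph remains false, by Lemma \ref{lemDegree} applied to $P$, and the induction hypothesis applies.

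Otherwise let $c$ be the first child of $y$ in a topological order of $G$. For any other parent $w$ of $c$, the path $w\to c\leftarrow y$ is a connector of size two. By \eqref{eqMinimal}, $w$ is adjacent to $y$ in $H$, and hence in $G$. By the choice of $c$, it is a parent of $y$. If every parent of $y$ were also a parent of $c$, reversing $y\to c$ would give an equivalent graph \citep[Lemma 1]{Chickering1995} in which $y$ has fewer children. So some parent $a$ of $y$ is not adjacent to $c$.

For any such $a$, the path $a\to y\to c$ is a connector of size two. Thus $\{a,c\}\in E$, and both $a$ and $c$ lie on $P$. Form $G'$ and $H'$ as in Lemma \ref{lemContract}. At least one edge is added in $G'$ and all added edges belong to $E$, so $r'=|H'|-|G'|$ satisfies $0\leq r'\leq r-1$. If $y$ is off $P$, then $P$ is a connector in $G'$. If $y$ is on $P$, then $a$ and $c$ are its neighbours on $P$, as there are no chords, and replacing $a\to y\to c$ by $a\to c$ gives a connector in $G'$. In both cases $H'$ is false for $G'$. Either $\kappa\leq2$, or Lemma \ref{lemContract} and the induction hypothesis give $\kappa-2\leq2r'+2\leq2r$. This proves (ii).

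For (iii), $A^*$ is diagonal, and a minimal connector gives $\kappa\leq2\ell-p$ with $\ell\leq r+2$. If $p=\ell$, then $\kappa\leq r+2$. If $p\geq4$, then $\kappa\leq2r$. In the remaining case $2\leq p\leq3$ and Lemma \ref{lemCount}(ii) applies. Either $\ell\leq r+1$, so that $\kappa\leq2r$, or the other connector gives $\kappa\leq\ell\leq r+2$. Examples \ref{exChain} and \ref{exCollider} attain the bound.
\end{proof}

\section{Proofs for Section \ref{secCS}}

\begin{proof}[Proof of Proposition \ref{propLocal}]
The components of $F$ are part of a coordinate system near $\Sigma^*=\Sigma(A^*)$. By \eqref{eqCompare} and Taylor's theorem, $D_H=F^\T WF$ there, with $W$ continuous, symmetric and positive definite. Write $\Sigma_n$ for the true covariance. The central limit theorem and delta method give
\[
n^{1/2}\{F(\hat\Sigma)-F(\Sigma_n)\}\to N(0,\Omega)
\]
in distribution, with $\Omega$ non-singular and free of $h$. When $h=0$, the statistic has a $\chi^2_\nu$ limit by Wilks's theorem, which forces $W(\Sigma^*)=\Omega^{-1}$. Finally $F(\Sigma_n)=a_n^\kappa F_\kappa(h)+O(a_n^{\kappa+1})$, where $F_\kappa\not\equiv0$ is homogeneous of degree $\kappa$. Thus $\psi=F_\kappa^\T\Omega^{-1}F_\kappa$, and both conclusions follow.
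\end{proof}

\begin{proof}[Proof of Corollary \ref{corUniversal}]
Graphs with $\Sigma(A^*)\notin m_H$ are rejected with probability tending to one. For the other false graphs with $|H|\leq|G|+r$, Proposition \ref{propOrder} gives $na_n^{2\kappa}\to\infty$. Proposition \ref{propLocal} applies outside the zero sets of finitely many non-zero polynomials. If $m_G\subseteq m_H$ and $|H|\leq|G|$, then the dimensions agree and $\kappa=\infty$, so $H\sim G$ by Proposition \ref{propRigid}. The last statement now follows from the coverage of $G$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propAverage}]
Fix $H\not\sim G$ with $|H|\leq|G|$. As just noted, $H$ is false. Let $C$ denote constants independent of $n$ and $\eta$. We first show that
\begin{equation}\label{eqTube}
\pr[\|F\{\Sigma(A)\}\|\leq\eta]\leq C\eta\log(2+\eta^{-1})\qquad(\eta>0).
\end{equation}
By compactness it suffices to bound the volume near each $A^*$ in the support. This is immediate if some component of $F$ has a non-zero value or gradient at $A^*$. Otherwise the tangent spaces are equal, and by Proposition \ref{propRigid} some component $f$ has an indefinite Hessian. Choose a plane on which this Hessian is non-degenerate and indefinite. The Morse lemma with parameters gives local coordinates $(x,y,z)$, with $x$ and $y$ scalar, in which $f=xy+g(z)$. For fixed $x$ and $z$, the set of $y$ with $|f|\leq\eta$ has length at most $\min(C,2\eta/|x|)$. Integration proves \eqref{eqTube}.

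By \eqref{eqCompare} and the local Lipschitz continuity of $F$, retention of $H$ implies $\|F(\Sigma)\|\leq C(n^{-1/2}+\|\hat\Sigma-\Sigma\|)$, uniformly over the support. If $\hat\Sigma$ falls outside a fixed compact neighbourhood of the possible values of $\Sigma$, the inequality holds because $F(\Sigma)$ is bounded. Chebyshev's inequality then gives
\[
\pr(H\in\cM\mid A)\leq C\min\{1,\,n^{-1}\|F(\Sigma)\|^{-2}\}.
\]
Splitting at the levels $\|F\|=2^kn^{-1/2}$ and using \eqref{eqTube},
\[
\pr(H\in\cM)\leq C\sum_{k\geq0}4^{-k}2^kn^{-1/2}\log n=O(n^{-1/2}\log n).
\]
There are finitely many $H$, so the upper bound follows.

For the lower bound, let $a$ and $b$ be the coefficients of $1\to2\to3$, and let $H$ be $1\to2\leftarrow3$. The event $|ab|\leq n^{-1/2}$ has probability of order $n^{-1/2}\log n$. On it, the correlation of $Y_1$ and $Y_3$ is $O(n^{-1/2})$, so the test of zero correlation retains $H$ with probability bounded away from zero.
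\end{proof}

\end{document}
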